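\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill\rule{2.3mm}{2.3mm}\medskip}

\title{Sharp Moduli of Statistical Robustness for Empirical Risks\\ with Kernels of Exponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the Lipschitz robustness bound of Guo, Xu and Zhang for empirical risks extends to kernels that grow faster than every polynomial. We consider least squares with bounded outputs on a ball of a reproducing kernel Hilbert space. The kernel is a dot-product kernel whose Taylor coefficients are $(j!)^{-s}$ up to geometric factors, with $0<s\le2$. The true inputs lie in the unit ball. The perturbed distribution may have arbitrary inputs, and is within $\delta$ of the true one in the Prokhorov metric or in a Fortet-Mourier metric of any fixed order. Let $L=\log(1/\delta)$.
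First, we show that the worst-case Kantorovich distance between the two laws of the empirical risk, over all sample sizes, is $\delta\exp(\Theta(\sqrt L))$ for a fixed positive regularization parameter and $\delta\exp((2+o(1))L\log\log L/\log L)$ without regularization. We also find the transition between these rates.
Second, for the exponential kernel we identify the first rate as $\delta\exp((4/\sqrt\pi+o(1))\sqrt L)$.
Third, with a fixed positive parameter, we show that the corresponding distance for the minimizer is $\sqrt\delta\exp(\Theta(\sqrt L))$, and that for $s>2$ the distance for the risk does not tend to zero.
\end{abstract}

\section{Introduction}

Many learning methods minimize a regularized empirical risk over a reproducing kernel Hilbert space (RKHS). When the training data may be contaminated, it is important to know how much the outcome can change. Following Hampel \cite{Ham71}, one compares the law of an estimator under the true distribution $P$ with its law under a nearby distribution $Q$, uniformly in the sample size. Kr\"atschmer et al.\ \cite{KSZ14} adapt this approach to estimators that are sensitive to tails.

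For kernel methods, the classical robustness results concern bounded kernels. Christmann and Steinwart \cite{CS07} bound influence functions and the effect of contamination, and Hable and Christmann \cite{HC11} prove qualitative robustness of support vector machines. The latter authors point out that boundedness excludes the exponential kernel $e^{\langle x,x'\rangle}$ unless the input space is bounded.

Guo, Xu and Zhang \cite{GXZ} allow unbounded kernels. Their Theorem 4.2 states that the Kantorovich distance between the two laws of the empirical risk is at most the Fortet-Mourier distance $\zeta_p(P,Q)$, provided that the costs are locally Lipschitz with constants growing like $\|z\|^{p-1}$. Up to a constant factor, this covers least squares with a polynomial kernel, for an order $p$ that increases with the degree. Zhang, Xu and Sun \cite{ZXS} obtain Lipschitz bounds for the minimizer when the cost is smooth and further regularity conditions hold. For the exponential kernel no order $p$ meets the condition of \cite{GXZ}, and the qualitative theory there requires $e^{\|x\|^2}$ to be integrable. Moreover, the bound in \cite{GXZ} does not reflect the regularization parameter $\lambda$, and the concluding section of that paper asks for its effect to be quantified.

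In this paper we give matching upper and lower bounds for a family of kernels that contains the exponential kernel. We work with least squares, bounded outputs and true inputs in the unit ball. We know of no earlier modulus of robustness in these metrics for kernels of superpolynomial growth. Write $\delta$ for the size of the perturbation and $L=\log(1/\delta)$. There are three steps.

First, we show that the Lipschitz bound fails for every order $p$, but only by a factor $\delta^{-o(1)}$, even if the inputs under $Q$ have no moments at all. The logarithm of this factor has order $\sqrt L$ as long as $\log(1/\lambda)=O(\sqrt L)$. For smaller $\lambda$ we find its exact asymptotics, which are the same for all kernels in the family and all dimensions (Theorem \ref{t:main}).

Second, for the exponential kernel and $\log(1/\lambda)=o(\sqrt L)$, we show that the constant in front of $\sqrt L$ is $4/\sqrt\pi$ (Theorem \ref{t:exp}).

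Third, for fixed $\lambda>0$ we show that the minimizer is H\"older robust with every exponent below $1/2$, but not with exponent $1/2$ (Theorem \ref{t:est}). We also show that the restrictions on the kernel and on the true inputs cannot simply be dropped.

The upper bounds rest on the fact that the minimizer is extremely close, in the RKHS norm, to a bounded function. One of our constructions uses a band-limited function that imitates a rapidly growing one near the origin, as in the theory of superoscillations \cite{Ber94}. The other combines duality with a maximum principle. Related uses of complex analysis appear in the computation of statistical moduli of continuity \cite{PW19} and in the extrapolation of entire functions \cite{BDM19}.

Section 2 describes the model. Section 3 relates stability to approximation by bounded functions. Section 4 proves the main results, Section 5 examines the assumptions, and Section 6 lists open questions.

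\section{Problem statement}

Let $Z=\R^n\times[-1,1]$, with the Euclidean norm and points $z=(x,y)$, and let $Z_0=\{z\in Z:\|x\|\le1\}$. We write $\Pm(\cdot)$ for the set of Borel probability measures, $e_1$ for the first unit vector, and $\|g\|_\infty=\sup_{x\in\R^n}|g(x)|$. Positive constants $c,C$ may change from line to line. They depend only on $n$ and on the parameters $A,s,\beta,p$ introduced below.

\subsection{Reproducing kernel Hilbert space}

\begin{assu}\label{a:k}
The kernel is $k(x,x')=\kappa(\langle x,x'\rangle)$ with $\kappa(t)=\sum_{j\ge0}a_jt^j$, and there are $A\ge1$ and $s>0$ such that
\[
A^{-j-1}(j!)^{-s}\le a_j\le A^{j+1}(j!)^{-s},\qquad j\ge0 .
\]
\end{assu}

\begin{rem}\rm
The exponential kernel has $s=1$. The choices $\kappa(t)=\cosh\sqrt t$ and $\kappa(t)=I_0(2\sqrt t)$ have $s=2$. The Mittag-Leffler functions $\sum_jt^j/\Gamma(1+sj)$ give every $s>0$.
\end{rem}

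Bounding $a_jt^j$ by $2^{-j}A\exp(s(2At)^{1/s})$, and in the other direction keeping only the term $j=\lfloor(t/A)^{1/s}/e\rfloor$, we obtain
\begin{equation}\label{e:growth}
\exp(ct^{1/s})\le\kappa(t)\le\exp(Ct^{1/s}),\qquad t\ge C .
\end{equation}
Put $k_x=k(\cdot,x)$. The RKHS $\Hk$ consists of the power series $f=\sum_\alpha f_\alpha x^\alpha$ for which
\[
\|f\|_k^2=\sum_\alpha \frac{\alpha!\,f_\alpha^2}{|\alpha|!\,a_{|\alpha|}}<\infty .
\]
The homogeneous parts $f_{[j]}=\sum_{|\alpha|=j}f_\alpha x^\alpha$ are orthogonal. The multinomial theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:facts}
\|\langle t,\cdot\rangle^j\|_k=\frac{\|t\|^j}{\sqrt{a_j}},\qquad
\sum_{|\alpha|=j}|f_\alpha|\le\sqrt{n^ja_j}\,\|f_{[j]}\|_k,\qquad
|f(\xi v)|\le\|f\|_k\sqrt{\kappa(|\xi|^2)}
\end{equation}
for $t\in\R^n$, $\xi\in\mathbb C$ and unit vectors $v\in\R^n$. As in \cite{GXZ}, the feasible set is bounded: we take $\F=\{f\in\Hk:\|f\|_k\le\beta\}$ with $\beta>0$. By (\ref{e:facts}), the functions in $\F$ are uniformly bounded and uniformly Lipschitz on each bounded set.

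\subsection{Sample average approximation}

For $\lambda\in[0,1]$ let
\[
R_P^\lambda(f)=\E_P[(y-f(x))^2]+\lambda\|f\|_k^2,\qquad \vt(P,\lambda)=\min_{f\in\F}R_P^\lambda(f)\in[0,1].
\]
For $\lambda>0$ the minimizer $f(P,\lambda)$ is unique. If $P_N$ is the empirical measure of $N$ observations, then $\hat\vt_N=\vt(P_N,\lambda)$ is the empirical risk and $\hat f_N=f(P_N,\lambda)$ is the kernel learning estimator. Both are continuous functions of the observations.

Let $P$ be finitely supported. By the Karush--Kuhn--Tucker conditions, $f\in\F$ is a minimizer if and only if there is $\Lambda\ge\lambda$ such that
\begin{equation}\label{e:kkt}
\Lambda f=\E_P[(y-f(x))k_x],\qquad(\Lambda-\lambda)(\beta-\|f\|_k)=0 .
\end{equation}
In that case $\E_P|y-f(x)|\le1$, because $R_P^\lambda(f)\le R_P^\lambda(0)\le1$. Expanding the quadratic $R_P^\Lambda$ about $f$ gives
\begin{equation}\label{e:id}
R_P^\lambda(g)-\vt(P,\lambda)=\E_P[(g-f)(x)^2]+\Lambda\|g-f\|_k^2+(\Lambda-\lambda)(\|f\|_k^2-\|g\|_k^2).
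\end{equation}
The last term is nonnegative for $g\in\F$.

\subsection{Contamination of the training data}

The Fortet-Mourier metric of order $p\ge1$ is $\zeta_p(P,Q)=\sup_\psi|\int\psi\,dP-\int\psi\,dQ|$, where $\psi$ ranges over the functions with
\[
|\psi(z)-\psi(z')|\le\max\{1,\|z\|,\|z'\|\}^{p-1}\|z-z'\| .
\]
Throughout, $\dd$ is either $\zeta_p$ for a fixed $p$, or the Prokhorov metric, in which case we set $p=1$. We write $\dd_K$ for the Kantorovich metric between laws on $\R$ or on $\Hk$.

\begin{defi}[Modulus of robustness]\rm
For $0<\delta\le1/2$, let
\[
\Omega(\delta,\lambda)=\sup\ \dd_K\left(P^{\otimes N}\circ\hat\vt_N^{-1},\,Q^{\otimes N}\circ\hat\vt_N^{-1}\right),
\]
where the supremum is over $N\ge1$, $P\in\Pm(Z_0)$ and $Q\in\Pm(Z)$ with $\dd(P,Q)\le\delta$. For $\lambda>0$, define $\Omega^*(\delta,\lambda)$ in the same way with $\hat f_N$ in place of $\hat\vt_N$.
\end{defi}

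A bound of the type proved in \cite[Theorem 4.2]{GXZ} would give $\Omega(\delta,\lambda)\le C\delta$.

If $P,Q$ are finitely supported, the empirical weights converge almost surely, and the empirical objectives converge uniformly on $\F$. Letting $N\to\infty$, we see that for such $P\in\Pm(Z_0)$ and $Q$ with $\dd(P,Q)\le\delta$,
\begin{equation}\label{e:limit}
\Omega(\delta,\lambda)\ge|\vt(Q,\lambda)-\vt(P,\lambda)|,\qquad
\Omega^*(\delta,\lambda)\ge\|f(Q,\lambda)-f(P,\lambda)\|_k .
\end{equation}

Finally, let $W(P,Q)$ be the minimum of $\E\min\{1,\|z-z'\|\}$ over all couplings of $P$ and $Q$. The theorems of Strassen and of Kantorovich--Rubinstein \cite[Chapter 11]{Dud02} give $W\le2\dd$ for either choice of $\dd$.

\section{Stability analysis}

In this section we reduce both sides of the problem to the question of how well a minimizer can be approximated in $\Hk$ by functions of slow growth.

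\subsection{Upper estimates}

\begin{lema}\label{l:up}
Let Assumption \ref{a:k} hold and let $M\ge1$. Suppose that for every finitely supported $P\in\Pm(Z_0)$ there is $g\in\F$ with $\|g\|_\infty\le M$ and $R_P^\lambda(g)\le\vt(P,\lambda)+C\delta$. Then $\Omega(\delta,\lambda)\le CM^2\delta$. If $\lambda>0$, then also $\Omega^*(\delta,\lambda)\le CM\sqrt{\delta/\lambda}$.
\end{lema}

\pf
Let $z\in Z_0$, $z'\in Z$ and $f\in\F$. If $\|z-z'\|\le1$, the costs of $f$ at $z$ and $z'$ differ by at most $C\|z-z'\|$. In all cases the cost of $f$ at $z$ lies in $[0,C]$ and its cost at $z'$ is nonnegative, while the cost of $g$ lies in $[0,4M^2]$ everywhere. Hence, for finitely supported $P\in\Pm(Z_0)$ and $Q\in\Pm(Z)$,
\[
R_P^\lambda(f)\le R_Q^\lambda(f)+CW(P,Q),\qquad R_Q^\lambda(g)\le R_P^\lambda(g)+CM^2W(P,Q).
\]
It follows that
\[
|\vt(Q,\lambda)-\vt(P,\lambda)|\le C\delta+CM^2W(P,Q).
\]
For $\lambda>0$, identity (\ref{e:id}) gives in addition
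\[
\lambda\|f(Q,\lambda)-f(P,\lambda)\|_k^2\le R_P^\lambda(f(Q,\lambda))-\vt(P,\lambda)\le C\delta+CM^2W(P,Q).
\]
Now take arbitrary $P\in\Pm(Z_0)$ and $Q\in\Pm(Z)$ with $\dd(P,Q)\le\delta$, and draw $N$ independent pairs from an optimal coupling for $W$. Then $\E W(P_N,Q_N)\le2\delta$. Apply the last two estimates to $P_N,Q_N$ and take expectations, using Jensen's inequality for the second.
\eop

The next lemma supplies the bounded functions. It is the only place where $s\le2$ is needed.

\begin{lema}\label{l:approx}
Let Assumption \ref{a:k} hold with $s\le2$. For $f\in\Hk$ and an integer $m\ge1$, put
\[
r=e^2\sqrt A\,m^{s/2},\qquad M_f=\sum_{|\alpha|\le m}|f_\alpha|(\pi r/2)^{|\alpha|}.
\]
Then there is $g\in\Hk$ with $\|g\|_\infty\le M_f$ and
\[
\|g-f\|_k\le\Big\|\sum_{j>m}f_{[j]}\Big\|_k+\sqrt A\,M_f\,e^{-m}.
\]
\end{lema}

\pf
Let $T(u)$ be the Taylor polynomial of total degree $m$ at $u=0$ of $f(r\arcsin u_1,\dots,r\arcsin u_n)$, and set
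\[
g(x)=T(\sin(x_1/r),\dots,\sin(x_n/r)).
\]
Then $g-f=O(\|x\|^{m+1})$ at the origin, so $g_{[j]}=f_{[j]}$ for $j\le m$.

The Taylor series of $\arcsin$ has no constant term, and its coefficients are nonnegative with sum $\pi/2$. So the absolute values of the coefficients of $T$ sum to at most $M_f$. Expanding the sines gives a finite sum $g(x)=\sum_td_te^{i\langle t,x\rangle}$ with $\sum_t|d_t|\le M_f$ and $\|t\|\le m/r$. In particular $\|g\|_\infty\le M_f$.

For $j>m$ we have $j!\ge(m/e)^j$. Since $0\le1-s/2<1$, the first formula in (\ref{e:facts}) yields
\[
\|g_{[j]}\|_k\le\frac{M_f(m/r)^j}{j!\sqrt{a_j}}
\le\sqrt A\,M_f\frac{(\sqrt A\,m/r)^j}{(j!)^{1-s/2}}\le\sqrt A\,M_f\,e^{-j}.
\]
Summing over $j>m$ completes the proof.
\eop

\subsection{Lower estimates}

\begin{defi}\rm
A pair $(f,\Lambda)$ is \emph{admissible} for $\lambda$ if $f=\sum_ib_ik_{x_i}\in\F$ is a nonzero finite sum with $\|x_i\|\le1$ and $|f(x_i)|\le1/2$, and
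\[
\Lambda>0,\qquad\Lambda\ge\lambda,\qquad(\Lambda-\lambda)(\beta-\|f\|_k)=0,\qquad\Lambda\|b\|_1\le1/2 .
\]
\end{defi}

For example, let
\[
f^0=c_0k_{e_1},\qquad c_0=\frac{\min\{1,\beta\}}{2(1+\kappa(1))} .
\]
Then $\|f^0\|_k\le\beta/2$, and $(f^0,\lambda)$ is admissible for every $\lambda\in(0,1]$.

We use the following case of Fan's minimax theorem \cite{Fan53}. Let $\mathcal B$ be a closed ball in a Hilbert space and $\mathcal D$ a convex set. If a real function on $\mathcal B\times\mathcal D$ is convex and weakly lower semicontinuous in its first argument and affine in its second, then $\min_{\mathcal B}\sup_{\mathcal D}=\sup_{\mathcal D}\min_{\mathcal B}$.

\begin{lema}\label{l:low}
Let Assumption \ref{a:k} hold and let $(f,\Lambda)$ be admissible for $\lambda$.
\begin{itemize}
\item[(a)] If $r\ge0$ and $\delta\kappa(r^2)\le\Lambda/2$, then
\[
\Omega(\delta,\lambda)\ge\frac{\delta f(re_1)^2}{2(2+r)^p}-\delta .
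\]
\item[(b)] Let $\epsilon,M>0$. If $\sup_xg(x)^2/(2+\|x\|)^p\ge M^2$ for every $g\in\Hk$ with $\|g-f\|_k\le\epsilon$, then
\[
\Omega(\delta,\lambda)\ge\tfrac12\min\{\Lambda\epsilon^2,\delta M^2\}-\delta .
\]
\end{itemize}
\end{lema}

\pf
Let $P$ give mass $|b_i|/\|b\|_1$ to the point $(x_i,\,f(x_i)+\Lambda\|b\|_1\operatorname{sign}b_i)\in Z_0$. Then (\ref{e:kkt}) holds.

Let $\mu$ be a finitely supported nonnegative measure on $\R^n$ with $\int(2+\|x\|)^p\,d\mu\le\delta$, and let $q\le\delta$ be its total mass. Form $Q$ by adding to $(1-q)P$ the measure $\mu$ with output $y=0$. Moving mass from a point of $Z_0$ to $(x,0)$ changes a Fortet-Mourier test function by at most $(2+\|x\|)^p$, and the Prokhorov distance is at most $q$. Hence $\dd(P,Q)\le\delta$.

For $g\in\F$ we have $R_Q^\lambda(g)\ge(1-q)R_P^\lambda(g)+\int g^2\,d\mu$. Using (\ref{e:id}), (\ref{e:limit}), $\vt(P,\lambda)\le1$ and $q\le1/2$, we obtain
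\begin{equation}\label{e:low}
\Omega(\delta,\lambda)\ge\inf_{g\in\F}\left\{\frac\Lambda2\|g-f\|_k^2+\int g^2\,d\mu\right\}-\delta .
\end{equation}

For (a), let $\mu$ have mass $q=\delta/(2+r)^p$ at $re_1$. Since $q\kappa(r^2)\le\Lambda/2$, the expression in braces is at least
\[
q\,(g-f)(re_1)^2+q\,g(re_1)^2\ge q\,f(re_1)^2/2 .
\]

For (b), the minimax theorem provides a finitely supported probability measure $\nu$ such that $\int g^2(2+\|x\|)^{-p}\,d\nu\ge M^2/2$ whenever $\|g-f\|_k\le\epsilon$. Take $d\mu=\delta(2+\|x\|)^{-p}\,d\nu$ in (\ref{e:low}), and distinguish the cases $\|g-f\|_k\le\epsilon$ and $\|g-f\|_k>\epsilon$.
\eop

\section{Statistical robustness}

We now let $\delta\to0$ and allow $\lambda=\lambda(\delta)\in[0,1]$ to vary. Put
\[
L=\log\frac1\delta,\qquad \ell=\log\frac1{\max\{\lambda,\delta\}}\in[0,L].
\]
Inequalities in the proofs are asserted for sufficiently small $\delta$.

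\subsection{Robustness of the empirical risk}

\begin{thm}[Sharp modulus]\label{t:main}
Let Assumption \ref{a:k} hold with $0<s\le2$.
\begin{itemize}
\item[(i)] If $\ell=O(\sqrt L)$, then $\Omega(\delta,\lambda)=\delta\exp(\Theta(\sqrt L))$.
\item[(ii)] If $\ell/\sqrt L\to\infty$, then
\[
\Omega(\delta,\lambda)=\delta\exp\big((2+o(1))\,G\big),\qquad G:=\frac{\ell}{\log\ell}\,\log\frac{L\log L}{\ell}.
\]
\end{itemize}
In particular, $\Omega(\delta,0)=\delta\exp((2+o(1))L\log\log L/\log L)$.
\end{thm}

\pf
We begin with some facts about case (ii), where $\frac12\log L\le\log\ell\le\log L$. The function $t\log(L\log L/t)$ increases on $(0,L]$. Comparing $\ell$ with $T\sqrt L$ for arbitrary fixed $T$, and with $L$, shows that
\begin{equation}\label{e:G}
G/\sqrt L\to\infty,\qquad G\le 2L\log\log L/\log L=o(L).
\end{equation}
Suppose that $J>1$ and $\frac s2J\log J=(\theta+o(1))\ell$ for a fixed $\theta>0$. Then $J=(2\theta/s+o(1))\ell/\log\ell$. Thus $\log J\sim\log\ell$ and $\log(L/J)=\log(L\log L/\ell)+O(1)\to\infty$, and so
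\begin{equation}\label{e:J}
\tfrac s2J\log(L/J)+O(J)=(\theta+o(1))\,G .
\end{equation}

\smallskip
\emph{Upper bounds.}
Let $P\in\Pm(Z_0)$ be finitely supported, and let $f=f(P,\lambda')$ with $\lambda'=\max\{\lambda,\delta\}=e^{-\ell}$. Taking homogeneous parts in (\ref{e:kkt}) gives
\begin{equation}\label{e:fj}
\|f_{[j]}\|_k\le\min\{\beta,\,e^\ell\sqrt{a_j}\}.
\end{equation}
We apply Lemma \ref{l:approx} with $m=\lceil2L\rceil$. By (\ref{e:facts}), (\ref{e:fj}) and $j!\ge(j/e)^j$, there is a constant $B\ge e$ such that
\[
M_f\le M:=C+C\sum_{j=1}^mu_j,\qquad
u_j=\min\left\{\Big(\frac{BL}{j}\Big)^{sj/2},\ e^\ell\Big(\frac{BL}{j^2}\Big)^{sj/2}\right\}.
\]
The function $t\log(BL/t^2)$ has maximum $2\sqrt{BL}/e$, attained at $t=\sqrt{BL}/e$, and decreases afterwards. Therefore
\begin{equation}\label{e:uj}
u_j\le\exp(\ell+C\sqrt L)\quad\text{for all }j .
\end{equation}
In case (i) this gives $\log M=O(\sqrt L)$.

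In case (ii), let the real number $J>1$ solve $\frac s2J\log J=\ell$. Then $J\le L$. Put $U=(BL/J)^{sJ/2}$. There are three possibilities.
\begin{itemize}
\item If $j\le J$, then $u_j\le U$, since $t\log(BL/t)$ increases on $(0,L]$.
\item If $j>J$ and $J^2\ge BL$, then $u_j\le U$, since the second entry of the minimum decreases on $[J,\infty)$ and equals $U$ at $J$.
\item If $j>J$ and $J^2<BL$, then $e^\ell=J^{sJ/2}\le U$, and (\ref{e:uj}) gives $u_j\le Ue^{C\sqrt L}$.
\end{itemize}
By (\ref{e:G}) and (\ref{e:J}), we conclude that $\log M\le(1+o(1))G$.

In both cases $\log M=o(L)$, so $Me^{-m}\le\delta$. By (\ref{e:fj}) and the superexponential decay of $a_j$, we also have $\|\sum_{j>m}f_{[j]}\|_k\le e^{L-m}\le\delta$. The function $g$ from Lemma \ref{l:approx} thus satisfies $\|g\|_\infty\le M$ and $\|g-f\|_k\le C\delta$.

Projecting $g$ onto the ball $\F$ multiplies it by a number in $(0,1]$ and preserves both inequalities. Since $R_P^\lambda$ is $C$-Lipschitz on $\F$,
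\[
R_P^\lambda(g)\le\vt(P,\lambda')+C\delta\le\vt(P,\lambda)+(\beta^2+C)\delta .
\]
Lemma \ref{l:up} now gives both upper bounds.

\smallskip
\emph{Lower bound in case (i).}
Here $\lambda=e^{-\ell}\ge\sqrt\delta$. By (\ref{e:growth}), we can take $r=cL^{s/2}$ with $\kappa(r^2)\le\delta^{-1/2}/2$, and then $f^0(re_1)=c_0\kappa(r)\ge\exp(c\sqrt L)$. Apply Lemma \ref{l:low}(a) to $(f^0,\lambda)$. The factor $(2+r)^p$ is only a power of $L$, so the bound follows.

\smallskip
\emph{Lower bound in case (ii).}
Fix $\eta\in(0,1/2)$ and put $\Lambda=e^{-(1-\eta)\ell}\ge\lambda$. Let $J$ be the largest integer with $\frac s2J\log J\le(1-2\eta)\ell$. Consider the divided difference of $t\mapsto k_{te_1}$ at the nodes $0,1/J,\dots,1$:
\[
\tilde f=\sum_{i=0}^J\frac{(-1)^{J-i}J^J}{i!\,(J-i)!}\,k_{(i/J)e_1}=\sum_{j\ge J}a_jh_jx_1^j .
\]
Here $h_j$ is the divided difference of $t^j$. It vanishes for $j<J$, equals $1$ for $j=J$, and satisfies $0\le h_j\le\binom jJ\le2^j$ by the mean value theorem. Using $j!\ge J!\,(j-J)!$, we get
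\[
a_J\le\|\tilde f\|_k^2=\sum_{j\ge J}a_jh_j^2\le C^J(J!)^{-s},
\]
so that $\log\|\tilde f\|_k=-\frac s2J\log J+O(J)$.

Let $f=\beta\tilde f/\|\tilde f\|_k=\sum_ib_ik_{(i/J)e_1}$. The coefficients of the kernel sections in $\tilde f$ have absolute sum $(2J)^J/J!\le(2e)^J$. Hence
\[
\log\|b\|_1\le\tfrac s2J\log J+O(J)\le(1-2\eta+o(1))\ell,
\]
and $\Lambda\|b\|_1\le1/2$. Since $f$ has no terms of degree below $J$, on the unit ball we have $|f|\le\beta(\sum_{j\ge J}a_j)^{1/2}\le1/2$. Finally $\|f\|_k=\beta$, so $(f,\Lambda)$ is admissible.

We have $\Lambda/\delta\ge e^{\eta L}$. By (\ref{e:growth}), we can therefore take $r=c_\eta L^{s/2}$ with $\delta\kappa(r^2)\le\Lambda/2$, where $c_\eta>0$ does not depend on $\delta$. All Taylor coefficients of $f$ are nonnegative, so (\ref{e:J}) gives
\[
\log f(re_1)\ge\log\frac{\beta a_Jr^J}{\|\tilde f\|_k}=\tfrac s2J\log(L/J)+O(J)=(1-2\eta+o(1))\,G .
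\]
Apply Lemma \ref{l:low}(a), and then let $\eta\to0$.
\eop

We add three comments on this theorem.

First, every sequence of pairs $(\delta,\lambda)$ with $\delta\to0$ has a subsequence in one of the two cases. Thus $\Omega(\delta,\lambda)\le\delta^{1-o(1)}$ uniformly in $\lambda\in[0,1]$, and this upper bound applies to every schedule $\lambda_N\in[0,1]$.

Second, the rates are the same for the Prokhorov metric and for every $\zeta_p$. No moment condition on the contamination is needed, and no polynomial moment condition helps. The distributions $Q$ in the lower bounds even satisfy $\E_Q[k(x,x)]\le\kappa(1)+1/2$.

Third, the theorem quantifies the effect of regularization. The rate in (i) persists down to $\lambda=\exp(-O(\sqrt L))$. For $\lambda=\exp(-L^\theta)$ with $1/2<\theta<1$, part (ii) gives
\[
\Omega(\delta,\lambda)=\delta\,\lambda^{-2(1-\theta)/\theta+o(1)} .
\]
For $\lambda=\delta^\theta$ with $0<\theta\le1$, it gives $\log(\Omega/\delta)\sim2\theta L\log\log L/\log L$. None of these leading terms depends on $n,A,s,\beta$ or $p$.

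\subsection{The exact constant for the exponential kernel}

For $\kappa(t)=e^t$ and fixed $\lambda>0$, the condition in Lemma \ref{l:low}(a) confines the outlier to $r\le(1+o(1))\sqrt L$. Applied to $f^0$, that lemma gives $\delta\exp((2+o(1))\sqrt L)$. The true constant is $4/\sqrt\pi\approx2.257$. Both bounds come from the next lemma.

We use the Phragm\'en--Lindel\"of theorem for a strip \cite[Theorem 12.9]{Rud87}. If a function is holomorphic on a closed vertical strip of width $w$, has modulus at most $1$ on its edges, and is $O(\exp(be^{a|\operatorname{Im}\theta|}))$ for some $b>0$ and $a<\pi/w$, then its modulus is at most $1$ in the strip.

\begin{lema}\label{l:PL}
Let $\rho>0$ and $\Phi(t)=\int_0^t\sqrt{\rho^2-\tau^2}\,d\tau$, so that $\Phi(\rho)=\pi\rho^2/4$. Let $u$ be an entire function with
\[
|u(\xi)|\le\exp(|\xi|^2/2+\pi\rho^2/8)\qquad\text{for }\operatorname{Re}\xi\ge0 .
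\]
\begin{itemize}
\item[(a)] If $|u|\le1$ on the imaginary axis, then $|u(t)|\le e^{\Phi(t)}$ for $0\le t\le\rho/\sqrt2$.
\item[(b)] If $|u|\le e^{\pi\rho^2/4}$ on $[\rho,\infty)$, then $|u(t)|\le e^{\Phi(t)}$ for $\rho/\sqrt2\le t\le\rho$.
\end{itemize}
\end{lema}

\pf
For $\theta=\sigma+i\tau$ with $0\le\sigma\le\pi/2$, we have $\operatorname{Re}\sin\theta\ge0$. Put
\[
V(\theta)=u(\rho\sin\theta)\exp\left(-\rho^2(2\theta+\sin2\theta)/4\right).
\]
We have
\[
|\sin\theta|^2=\tfrac12(\cosh2\tau-\cos2\sigma),\qquad
\operatorname{Re}(2\theta+\sin2\theta)=2\sigma+\sin2\sigma\cosh2\tau .
\]
These identities show that $|V|\le1$ on the line $\sigma=\pi/4$, and that $|V|\le\exp(\rho^2e^{2|\tau|})$ throughout.

On $\sigma=0$ we have $\rho\sin\theta=i\rho\sinh\tau$, and the hypothesis of (a) gives $|V|\le1$. On $\sigma=\pi/2$ we have $\rho\sin\theta=\rho\cosh\tau$, and the hypothesis of (b) gives $|V|\le1$. In each case the relevant strip has width $\pi/4$. Since $2<4$, we conclude that $|V|\le1$ in that strip. It remains to note that $\rho^2(2\theta+\sin2\theta)/4=\Phi(\rho\sin\theta)$ for $\theta\in[0,\pi/2]$.
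\eop

\begin{thm}[Exact constant]\label{t:exp}
Let $k(x,x')=e^{\langle x,x'\rangle}$ and $\ell=o(\sqrt L)$, as is the case for fixed $\lambda\in(0,1]$. Then
\[
\Omega(\delta,\lambda)=\delta\exp\left(\Big(\frac4{\sqrt\pi}+o(1)\Big)\sqrt{\log(1/\delta)}\right).
\]
\end{thm}

\pf
Fix $\eta\in(0,1/4)$, and note that $\lambda=e^{-\ell}$.

\smallskip
\emph{Upper bound.}
Put $\rho=(2/\sqrt\pi+\eta)\sqrt L$. Let $\mathcal D$ be the convex set of finite sums $w=\sum_i\nu_ik_{x_i}$ with $x_i\in\R^n$ and $\sum_i|\nu_i|\le1$. For $w\in\mathcal D$ and a unit vector $v$, the entire function
\[
w(\xi v)=\sum_i\nu_ie^{\xi\langle x_i,v\rangle}
\]
is bounded by $1$ on the imaginary axis. By (\ref{e:facts}) it is bounded by $\|w\|_ke^{|\xi|^2/2}$ everywhere. Divide it by $1+e^{-\pi\rho^2/8}\|w\|_k$ and apply Lemma \ref{l:PL}(a). Since $\Phi(t)\le\rho t$, we obtain
\[
|w(x)|\le e^\rho\left(1+e^{-\pi\rho^2/8}\|w\|_k\right),\qquad\|x\|\le1 .
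\]

Let $P\in\Pm(Z_0)$ be finitely supported and let $f=f(P,\lambda)$. By (\ref{e:kkt}),
\[
\langle f,w\rangle=\Lambda^{-1}\E_P[(y-f(x))w(x)]\le M+\epsilon\|w\|_k,\qquad
M:=e^{\rho+\ell},\quad\epsilon:=Me^{-\pi\rho^2/8}.
\]
As $\pi\rho^2/4=(1+\eta\sqrt\pi/2)^2L$, we have $\epsilon\le\sqrt\delta$. For every $g\in\Hk$ we have $\|g\|_\infty=\sup_{w\in\mathcal D}\langle g,w\rangle$, so the minimax theorem gives
\[
\min_{\|g-f\|_k\le\epsilon}\|g\|_\infty=\sup_{w\in\mathcal D}\{\langle f,w\rangle-\epsilon\|w\|_k\}\le M .
\]
Let $g$ attain the minimum.

If $\|f\|_k\le\beta/2$, then $g\in\F$ and $\Lambda=\lambda$. Otherwise replace $g$ by $\|f\|_k\,g/\|g\|_k\in\F$. The new function has $\|g\|_\infty\le2M$ and $\|g-f\|_k\le2\sqrt\delta$, and (\ref{e:kkt}) gives $\Lambda\le2\sqrt e/\beta$. In both cases the last term of (\ref{e:id}) vanishes and $\Lambda\le C$. Hence $R_P^\lambda(g)\le\vt(P,\lambda)+C\delta$, and Lemma \ref{l:up} yields
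\[
\Omega(\delta,\lambda)\le C\delta e^{2\rho+2\ell}.
\]

\smallskip
\emph{Lower bound.}
Now put
\[
\rho=(2/\sqrt\pi-\eta)\sqrt L,\qquad\epsilon=e^{-\pi\rho^2/8},\qquad M=e^{(1-2\eta)\rho}.
\]
We check the hypothesis of Lemma \ref{l:low}(b) for $f^0(x)=c_0e^{x_1}$. Suppose to the contrary that $\|g-f^0\|_k\le\epsilon$ and
\begin{equation}\label{e:contra}
|g(te_1)|\le M(2+t)^{p/2}\qquad\text{for all }t\ge0 .
\end{equation}
Let $h(\xi)=(g-f^0)(\xi e_1)$. Then $|h(\xi)|\le\epsilon e^{|\xi|^2/2}$ on $\mathbb C$. By (\ref{e:contra}), there is a constant $C_1\ge1$ such that $|h(t)|e^{-t}\le C_1M$ for $t\ge0$. Thus Lemma \ref{l:PL}(b) applies to
\[
u(\xi)=e^{\pi\rho^2/4}\,h(\xi)\,e^{-\xi}/(C_1M).
\]
At $t=(1-\eta)\rho>\rho/\sqrt2$ we have $\Phi(\rho)-\Phi(t)=c_\eta\rho^2$, where $c_\eta>0$ depends only on $\eta$. Therefore
\[
|h(t)|\le C_1Me^{t-c_\eta\rho^2}\le1 .
\]
This gives $g(te_1)\ge c_0e^{(1-\eta)\rho}-1>M(2+t)^{p/2}$, which contradicts (\ref{e:contra}).

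Finally, $\lambda\epsilon^2=\exp(-\ell-(1-\eta\sqrt\pi/2)^2L)\ge\delta M^2$. So Lemma \ref{l:low}(b) gives
\[
\Omega(\delta,\lambda)\ge\delta\left(e^{2(1-2\eta)\rho}/2-1\right).
\]
Letting $\eta\to0$ in the two bounds proves the theorem.
\eop

\subsection{Robustness of the kernel learning estimator}

Remark 4.1 of \cite{GXZ} derives a square-root estimate for minimizers and leaves a linear one open. For the present kernels even the square root is slightly too optimistic, although the cost is smooth.

\begin{thm}\label{t:est}
Let Assumption \ref{a:k} hold with $0<s\le2$, and fix $\lambda\in(0,1]$. Then
\[
\Omega^*(\delta,\lambda)=\sqrt\delta\,\exp(\Theta(\sqrt L)).
\]
\end{thm}

\pf
The proof of Theorem \ref{t:main}(i) verifies the hypothesis of Lemma \ref{l:up} with $\log M=O(\sqrt L)$. This gives the upper bound.

For the lower bound, let $P$ be the point mass at $(e_1,y_0)$ with $y_0=c_0(\kappa(1)+\lambda)$. Then $f(P,\lambda)=f^0$. By continuity there is $r>0$ with $\kappa(r^2)=(2+r)^p/\delta$, and (\ref{e:growth}) shows that $r=\Theta(L^{s/2})$. Let $Q$ be obtained from $P$ by moving mass $q=\delta/(2+r)^p=1/\kappa(r^2)$ to $(re_1,0)$. Then $\dd(P,Q)\le\delta$.

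Write $h=f(Q,\lambda)$ and $D=\|h-f^0\|_k$. By (\ref{e:limit}), it suffices to bound $D$ from below, and we may assume that $D<\beta/2$. Then $\|h\|_k<\beta$. Subtracting the equations (\ref{e:kkt}) for $P$ and $Q$ gives
\[
q\,h(re_1)k_{re_1}=-\lambda(h-f^0)-(1-q)(h-f^0)(e_1)\,k_{e_1}-q\lambda f^0 .
\]
Since $\|k_{re_1}\|_k=q^{-1/2}$, taking norms gives $\sqrt q\,|h(re_1)|\le C(D+q)$. We also have $\sqrt q\,|(h-f^0)(re_1)|\le D$. Adding these inequalities,
\[
C(D+q)\ge\sqrt q\,f^0(re_1)=c_0\sqrt q\,\kappa(r)\ge\sqrt\delta\,e^{c\sqrt L}.
\]
Since $q\le\delta$, the lower bound follows.
\eop

\section{Necessity of the assumptions}

The range $s\le2$ includes its endpoint and cannot be enlarged. Beyond it, the nearly Lipschitz behaviour gives way to discontinuity in every Fortet-Mourier metric, even though the kernel grows more slowly.

\begin{prop}
Let Assumption \ref{a:k} hold with $s>2$, and fix $\lambda\in(0,1]$. Then $\inf_{\delta>0}\Omega(\delta,\lambda)>0$.
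\end{prop}

\pf
Let $m=\lceil p/2\rceil$, and let $\mathcal V$ be the closed subspace of those $g\in\Hk$ for which $t\mapsto g(te_1)$ is a polynomial of degree at most $m$. Then $f^0\notin\mathcal V$. Let $2\epsilon$ be the distance from $f^0$ to $\mathcal V$.

Suppose that $g\in\Hk$ and $g(x)^2/(2+\|x\|)^p$ is bounded. Subtract from $g(\xi e_1)$ its Taylor polynomial of degree $m-1$ and divide by $\xi^m$. The result is bounded on $\R$. By (\ref{e:growth}) and (\ref{e:facts}), it is entire of order at most $2/s<1$. The Phragm\'en--Lindel\"of theorem for a half-plane shows that it is bounded on $\mathbb C$, and hence constant. Thus $g\in\mathcal V$.

The hypothesis of Lemma \ref{l:low}(b) therefore holds for $(f^0,\lambda)$ with every $M$. We obtain $\Omega(\delta,\lambda)\ge\lambda\epsilon^2/2-\delta$. Since $\Omega$ is nondecreasing in $\delta$, the claim follows.
\eop

The next example shows that some restriction on the true inputs is needed. No modulus can hold uniformly over all pairs $P,Q$, as it does for polynomial kernels in \cite{GXZ}.

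\begin{ex}\rm
Let Assumption \ref{a:k} hold with any $s>0$, and let $\lambda\in[0,1]$. For $r\ge2$, let $P$ give mass $1/2$ to each of $(re_1,1)$ and $(re_1,-1)$. Then $\vt(P,\lambda)=1$. Let $Q$ be obtained by moving the second input to $(r+r^{-p})e_1$, so that $\dd(P,Q)=O(1/r)$.

Fix an integer $j>p+1$. There is an affine function $b$, with coefficients of size $O(r^{p+1})$, such that $g(x)=(x_1/r)^jb(x_1)$ interpolates the two points of $Q$. Then $\|g\|_k=O(r^{p+1-j})\to0$, and so $\vt(Q,\lambda)\to0$ as $r\to\infty$. Letting $N\to\infty$ as in (\ref{e:limit}) transfers this gap to the laws of the empirical risk.
\end{ex}

\section{Concluding remarks}

For least squares with bounded outputs, true inputs in the unit ball and the kernels of Assumption \ref{a:k} with $s\le2$, the linear robustness bound holds up to a factor $\delta^{-o(1)}$. This factor cannot be removed, and we have determined how it depends on the regularization parameter.

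Several questions remain. The constant in Theorem \ref{t:main}(i) has been found only for the exponential kernel with $\ell=o(\sqrt L)$, and the constant in Theorem \ref{t:est} has not been found. Our upper bounds hold for every sample size, while the lower bounds are obtained as $N\to\infty$, so the modulus at a prescribed $N$ may be smaller. It would also be of interest to treat other losses, and true distributions with prescribed tails in place of bounded support.

\end{document}
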